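\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumitem}

\def\R{\mathbb{R}}
\DeclareMathOperator{\adeg}{adeg}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newenvironment{enum}
{\begin{enumerate}[label=(\roman*),topsep=1pt,parsep=0pt,itemsep=1pt]}
{\end{enumerate}}

\begin{document}

\title{\bf Sharp degree bounds for Lyapunov functions of a non-convex
Douglas-Rachford iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the planar Douglas-Rachford iteration for the unit circle and a line
that cuts a chord of length $2\beta<2$. We show that, on the half-plane
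attracted to one solution, the least degree of a polynomial or rational
Lyapunov function has order $\beta^{-2}$, and the least degree of a
semialgebraic one has order $\beta^{-1}$. Moreover, an o-minimal structure that
defines a family of Lyapunov functions for all such lines must define the
exponential. In this sense the logarithm in Benoist's proof of global
convergence cannot be removed.
\end{abstract}

\section{Introduction}

The Douglas-Rachford method looks for a common point of two closed sets by
reflecting in one, reflecting in the other, and averaging the outcome with the
starting point. Its convergence for convex sets is classical~\cite{LM79}. For
non-convex sets, the model problem is that of a sphere and a line, proposed by
Borwein and Sims~\cite{BS11}.

We work in the plane, with the unit circle and the line $y=\alpha$, where
$0<\alpha<1$. If one reflects first in the circle, the iteration is
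$z_{n+1}=Tz_n$, with
\begin{equation}\label{DR}
T(x,y):=\left(\frac{x}{\rho},\ \alpha+\Big(1-\frac1\rho\Big)y\right),
\qquad \rho:=\sqrt{x^2+y^2}.
\end{equation}
By symmetry it suffices to study the invariant half-plane $H:=\{x>0\}$. It
contains one intersection point,
$$z^*:=(\beta,\alpha),\qquad \beta:=\sqrt{1-\alpha^2}.$$
The number $\beta$ is small when the line is nearly tangent to the circle.

Borwein and Sims proved local convergence to $z^*$ and conjectured convergence
on all of $H$. Arag\'on Artacho and Borwein~\cite{AB13} obtained a large
explicit region of convergence for $\alpha=1/\sqrt2$. Their proof is algebraic.
It keeps the iterates out of the lower half-plane, and it uses polynomial
inequalities to follow the distance to $z^*$ through several semialgebraic
regions. They expected that each other height could be treated similarly, but
that a simple general proof would have to leave algebra. Benoist then settled
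the conjecture by means of a transcendental function.

\begin{theorem}[{\cite{B15}, planar case; see also \cite[Theorem~1.1]{G16}}]
The function
$$\frac{x^2+(y-\alpha)^2}{2}-(1-\alpha)\log x+\alpha\sqrt{1-x^2}
-\alpha\log\big(1+\sqrt{1-x^2}\big)$$
decreases strictly under $T$ at each point of $(0,1]\times\R$ other than $z^*$.
Every orbit in $H$ converges to $z^*$.
\end{theorem}

Giladi~\cite{G16} deduced robust stability from this function, and Dao and
Tam~\cite{DT19} extended the construction to graphs of functions. These works
do not decide whether a transcendental function is needed, or how complicated
an algebraic substitute must be.

Our purpose is to answer both questions. For every fixed $\alpha$ there is a
polynomial Lyapunov function on the whole of $H$, but the least possible degree
has order $\beta^{-2}$. Allowing case distinctions, radicals and all other
semialgebraic operations lowers this to order $\beta^{-1}$, and no further. We
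also limit the other ingredient of~\cite{AB13}. An invariant subset of $H$ of
degree $d$ that avoids the lower half-plane lies within distance $O(d\beta)$ of
$z^*$, provided that $d\beta$ is below an absolute constant.

Obstructions to algebraic Lyapunov functions are known for specially
constructed vector fields. Ahmadi, Krstic and Parrilo~\cite{AKP11} gave a
stable field with no global polynomial Lyapunov function. Ahmadi and El
Khadir~\cite[Proposition~5.1]{AE18}, following Bacciotti and
Rosier~\cite{BR05}, showed that the degree of homogeneous rational Lyapunov
functions can be unbounded in a family approaching a centre with transcendental
orbits. That mechanism is the closest precedent for ours; their compactness
argument gives no rate. Recently, Zhao, Zhao and Gan~\cite{ZZG26} found
families of vector fields that require polynomial and rational Lyapunov
functions of exponential degree, and Gasanov~\cite{Ga26} studied when certain
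analytic sinks have semialgebraic or o-minimal ones. We know of no earlier
degree bounds for the iteration~\eqref{DR}.

\section{Degree bounds}

For $0<r\le1$ let $\Omega_r:=\{z\in H\colon |z-z^*|<r\}$. By a \emph{Lyapunov
function} on an open set $\Omega\subset H$ we mean any $V\colon\Omega\to\R$
such that
$$V(Tz)<V(z)\quad\text{whenever } z,Tz\in\Omega\text{ and }z\ne z^*.$$
We require neither continuity nor coercivity, so the lower bounds apply as
widely as possible. The functions that we construct on $H$ do imply convergence
(Remark~\ref{rem:conv}). By a \emph{trapping region} we mean a nonempty set
$K\subset\{x>0,\ y\ge0\}$ with $T(K)\subset K$.

The \emph{algebraic degree} $\adeg K$ of a semialgebraic set $K\subset\R^2$ is
the least degree of a nonzero polynomial that vanishes on $\partial K$. For a
semialgebraic $V\colon\Omega\to\R$, we let $\adeg V$ be the least degree of a
nonzero polynomial $Q(x,y,t)$ that vanishes on the boundary, in
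$\Omega\times\R$, of the epigraph $\{(z,t)\colon V(z)\le t\}$. When $V$ is
continuous this boundary is the graph. If a set or an epigraph is described by
sign conditions on some polynomials, its algebraic degree is at most the sum of
their degrees. Finally, the \emph{degree} of a rational function is the larger
of the degrees of its numerator and denominator; the denominator is assumed not
to vanish on $H$.

Our main results are the following. The letters $c$ and $C$ stand for positive
absolute constants.

\begin{theorem}\label{th:main}
Let $0<\alpha<1$ and $0<r\le1$.
\begin{enum}
\item Every semialgebraic Lyapunov function $V$ on $\Omega_r$ has
$\adeg V\ge cr/\beta$. There is a continuous one with
$\adeg V\le C\big(r/\beta+\log(2/\beta)\big)$.
\item Every semialgebraic Lyapunov function $V$ on $H$ has
$\adeg V\ge c/\beta$. There is a continuous one with $\adeg V\le C/\beta$.
\item Every rational Lyapunov function on $H$ has degree at least $c/\beta^2$.
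There is a polynomial one of degree at most $C/\beta^2$.
\end{enum}
\end{theorem}

\begin{theorem}\label{th:trap}
Let $0<\alpha<1$ and $0<r\le1$. If a semialgebraic trapping region $K$ contains
a point at distance at least $r$ from $z^*$, then $\adeg K\ge cr/\beta$. When
$\beta\le1/4$, there is a compact semialgebraic trapping region $K$ that
contains $(1,\alpha)$ and has $\adeg K\le C/\beta$.
\end{theorem}

The plan is as follows. When $\beta$ is small, an orbit descends slowly beside
the axis $x=0$ while its abscissa shrinks geometrically. We show that this
forces the boundary of an invariant set to cross about $r^2/\beta^2$ scales in
$x$ at a steady pace, and that a curve of degree $d$ can cross only $O(d^2)$
scales in this way. Rational functions are treated separately, by expanding
them at the axis. We then obtain the upper bounds by approximating the
exponential.

Throughout, $\delta:=1-\alpha$, so that $\beta^2/2\le\delta\le\beta^2$. For
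$z=(x,y)\in H$ we write $Tz=(x',y')$ and $s:=y/\rho$. Along an orbit we write
$z_n=(x_n,y_n)$, $\rho_n$ and $s_n$. From~\eqref{DR},
\begin{equation}\label{step}
x-x'=(\rho-1)x',\qquad y'-\alpha=(\rho-1)s,\qquad y'-y=\alpha-s\ge-\delta.
\end{equation}
If $y\ge0$ then $s=\sqrt{1-x'^2}$, and therefore
\begin{equation}\label{rise}
\sgn(y'-y)=\sgn(x'-\beta),\qquad y'-y\le-\delta+x'^2.
\end{equation}

We begin with a simplified variant of Benoist's function, whose decrease can be
computed exactly. Put
$$v(z):=\frac{x^2-\beta^2+2(y-\alpha)^2}{2\beta^2},\qquad
\Phi(z):=\beta^2\Big(v(z)-\log\frac x\beta\Big).$$

\begin{lemma}\label{lem:id}
For all $z\in H$ one has $\Phi(z)\ge\frac12(x-\beta)^2+(y-\alpha)^2$ and
\begin{align}
\beta^2\big(v(z)-v(Tz)\big)&=\tfrac12(x-x')^2+\rho(y-y')^2+\beta^2(\rho-1),
\label{idv}\\
\Phi(z)-\Phi(Tz)&=\tfrac12(x-x')^2+\rho(y-y')^2+\beta^2(\rho-1-\log\rho).
\label{idPhi}
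\end{align}
In particular $\Phi$ is a Lyapunov function on $H$, and every orbit in $H$
tends to $z^*$.
\end{lemma}

\begin{proof}
The first claim follows from $\log(x/\beta)\le x/\beta-1$. Since $x=\rho x'$
and $y-\alpha=(\rho-1)s+(s-\alpha)$, the left side of~\eqref{idv} equals
$$\tfrac12(\rho-1)^2x'^2+(\rho-1)\big(x'^2+2s(s-\alpha)\big)+(s-\alpha)^2.$$
As $x'^2+s^2=1$, we have $x'^2+2s(s-\alpha)=\beta^2+(s-\alpha)^2$. This
gives~\eqref{idv}, and~\eqref{idPhi} follows. The right side of~\eqref{idPhi}
is positive unless $\rho=1$ and $s=\alpha$, that is, unless $z=z^*$. The
sublevel sets of $\Phi$ are compact subsets of $H$, and the right side
of~\eqref{idPhi} vanishes at each cluster point of an orbit. Hence the orbit
converges to $z^*$.
\end{proof}

In the next two lemmas we fix a scale $R$ with
\begin{equation}\label{scale}
1000\beta\le R\le 1/1000,
\end{equation}
and we set $n_0:=\lfloor R/(4\delta)\rfloor$,
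$$G:=(0,\beta]\times\big[\alpha+\tfrac R2-\delta,\ \alpha+\tfrac R2\big],
\qquad B:=(0,\beta]\times[1,\alpha+R].$$
By Lemma~\ref{lem:id} and the definition of $\Phi$, a point with
$\Phi(z)\le R^2$ satisfies
\begin{equation}\label{small}
|y-\alpha|\le R,\quad x\le3R,\quad |\rho-1|\le|z-z^*|\le2R,\quad
\beta^2\Big|\log\frac x\beta\Big|\le2R^2.
\end{equation}
An orbit loses only a small part of $\Phi$ during one turn around $z^*$, and so
it must come back through $G$.

\begin{lemma}\label{lem:turn}
Assume~\eqref{scale}. If $\Phi(z_0)=R^2$, then there are indices $0<l<m$ with
$x_l>\beta$ and $z_m\in G$.
\end{lemma}

\begin{proof}
The whole orbit satisfies~\eqref{small}. Hence, by~\eqref{step}
and~\eqref{rise},
$$|x_{n+1}-x_n|\le6R^2,\qquad |y_{n+1}-y_n|\le9R^2.$$
Also $\rho_n-1-\log\rho_n\le(\rho_n-1)\log\rho_n\le2R|\log\rho_n|$.

Call the step from $z_n$ to $z_{n+1}$ \emph{rising} if $x_{n+1}>\beta$. A
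\emph{run} is a maximal block of consecutive steps that are all rising or all
non-rising. During a run $y_n$ is monotone, by~\eqref{rise}. By~\eqref{step},
$x_n-x_{n+1}$ has the sign of $y_{n+1}-\alpha$. Thus a run splits into at most
two blocks on which $x_n$ is monotone. Since $\rho_n=x_n/x_{n+1}$, it follows
from~\eqref{small} that the sums over any run satisfy
$$\sum|x_{n+1}-x_n|\le6R,\qquad\sum|y_{n+1}-y_n|\le2R,\qquad
\beta^2\sum|\log\rho_n|\le8R^2.$$
By~\eqref{idPhi}, $\Phi$ drops by at most $(18+36+16)R^3=70R^3$ during a run.

Since $\Phi(z_n)\to0$ and $140R^3<R^2$, the first two runs are finite. One of
them is rising; let it end at $z_l$. Then $x_l>\beta\ge x_{l+1}$. This gives
$\rho_l>1$, $x_l\le2\beta$ and $y_l\ge y_{l+1}>\alpha$. Moreover,
$$(y_l-\alpha)^2\ge\Phi(z_l)-\tfrac32\beta^2
\ge R^2-140R^3-\tfrac32\beta^2>R^2/4.$$
Hence $y_l>\alpha+R/2$. As $y_n\to\alpha$, there is a first $m>l$ with
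$y_m\le\alpha+R/2$. Then $y_{m-1}-\delta\le y_m<y_{m-1}$, so $x_m<\beta$
by~\eqref{rise}, and $z_m\in G$.
\end{proof}

Next we show that an invariant set which separates two descending orbits has a
long and steep boundary.

\begin{lemma}\label{lem:steep}
Assume~\eqref{scale}. Then $T^n(G)\subset B$ for $0\le n\le n_0$.

Moreover, let $K\subset H$ satisfy $T(K\cap B)\subset K$. Let
$\zeta_0,\zeta_1\in G$ have abscissas $\xi_0,\xi_1$, and suppose that
$$\xi_0\le3\xi_1,\qquad T^{n_0}\zeta_0\notin K,\qquad\zeta_1\in K.$$
Then $\partial K\cap B$ contains points $(a_1,b_1),\dots,(a_M,b_M)$ such that,
with $\ell:=90\delta/R$,
\begin{equation}\label{chain}
M\ge\frac{R^2}{404\,\delta},\qquad \ell\le b_{i+1}-b_i\le2\ell,\qquad
a_{i+1}\ge e^{12}a_i.
\end{equation}
\end{lemma}

\begin{proof}
Put $Y_n:=\alpha+R/2-n\delta$. Take any $z_0\in G$ and $n\le n_0$.
By~\eqref{step},
$$y_n\ge Y_n-\delta\ge1+R/4-2\delta\ge1+R/5.$$
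Hence $x_n\le\beta(1+R/5)^{-n}$, and
$\sum_{j=1}^nx_j^2\le5\beta^2/(2R)\le5\delta/R$. With~\eqref{rise} this gives
\begin{equation}\label{ordinate}
|y_n-Y_n|\le5\delta/R.
\end{equation}
As $5\delta/R\le R/2$, we get $z_n\in B$. Further,
$0\le\rho_n-y_n\le\beta^2/2\le\delta$. Since $\rho_n,Y_n\ge1$, it follows that
$|\log\rho_n-\log Y_n|\le6\delta/R$. Summing at most $n_0$ such terms, we find
\begin{equation}\label{abscissa}
\Big|\log x_n-\log x_0+\sum_{j<n}\log Y_j\Big|\le\frac32.
\end{equation}

For $\sigma\in[0,1]$ let $\zeta_\sigma:=(1-\sigma)\zeta_0+\sigma\zeta_1\in G$,
with abscissa $\xi_\sigma$. The hypothesis $\xi_0\le3\xi_1$ implies that
$\xi_{\sigma}\le3\xi_{\tilde\sigma}$ whenever $\sigma\le\tilde\sigma$. For
$n\le n_0$, the sets $\{\sigma\colon T^n\zeta_\sigma\in K\}$ increase with $n$,
contain $1$ and omit $0$. Their infima $\sigma_n$ are therefore nonincreasing,
and
$$(\hat x_n,\hat y_n):=T^n\zeta_{\sigma_n}\in\partial K\cap B.$$
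Let $k:=\lceil100/R\rceil\le101/R$. If $n+k\le n_0$, then~\eqref{ordinate}
gives
$$90\delta/R\le\hat y_n-\hat y_{n+k}\le111\delta/R,$$
while~\eqref{abscissa} and $\log Y_j\ge R/6$ give
$$\log\frac{\hat x_n}{\hat x_{n+k}}\ge\frac{kR}6-3-\log3>12.$$
Take the points whose index is a multiple of $k$, in reverse order. Their
number is $\lfloor n_0/k\rfloor+1\ge(n_0+1)/k\ge R^2/(404\delta)$.
\end{proof}

A Lyapunov function separates two descents of a single orbit, so the lemma
applies to its sublevel sets.

\begin{proposition}\label{prop:level}
Let $V$ be a Lyapunov function on $\Omega_r$, let $R:=r/1000$, and suppose that
$1000\beta\le R$. Then $B\subset\Omega_r$, and for all $t$ in some nonempty
open interval the set $\partial\{V\le t\}\cap B$ contains points
satisfying~\eqref{chain}.
\end{proposition}

\begin{proof}
Both $B$ and $T(B)$ lie in $(0,\beta]\times[\alpha,\alpha+R]\subset\Omega_r$.
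Choose $x_0<\beta$ so that $z_0:=(x_0,\alpha+R/2)\in G$ has $\Phi(z_0)=R^2$.
Its orbit stays in $\Omega_r$, by~\eqref{small}. Take $l<m$ from
Lemma~\ref{lem:turn}. Since $z_n\in B$ for $n\le n_0$, we have $n_0<l<m$. As
$z_m\ne z^*$, it follows that $V(z_m)<V(z_{n_0})$. From $\Phi(z_m)<\Phi(z_0)$
and $z_m\in G$ we get
$$\beta^2\log(x_0/x_m)\le\beta^2/2+R\delta\le\beta^2,$$
so $x_0\le3x_m$. For $V(z_m)<t<V(z_{n_0})$, apply Lemma~\ref{lem:steep} with
$K=\{V\le t\}$, $\zeta_0=z_0$ and $\zeta_1=z_m$.
\end{proof}

We now count how many such points an algebraic curve can contain. The proof
combines two classical ideas: discarding the points near which zeros cluster,
as in Cartan's lemma, and comparing dominant terms, as with the Newton polygon.

\begin{lemma}\label{lem:curve}
Suppose that a nonzero real polynomial $P$ of degree $d$ vanishes at
$(a_1,b_1),\dots,(a_M,b_M)$, where $a_1>0$, $a_{i+1}\ge e^{12}a_i$ and
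$\ell\le b_{i+1}-b_i\le2\ell$ for some $\ell>0$. Then $M\le7d^2$.
\end{lemma}

\begin{proof}
We may assume that $d\ge1$ and, after rescaling $y$, that $\ell=1$. Write
$P=\sum_{j=0}^dP_j(y)x^j$. Let $Z$ be the multiset of the real parts of the
complex zeros of all the nonzero $P_j$. It has at most $d(d+1)/2\le d^2$
elements. Call $b_i$ \emph{crowded} if, for some integer $m\ge1$, the interval
$[b_i-m,b_i+m]$ contains at least $m$ elements of $Z$.

Cover the crowded $b_i$ by a minimal family of such intervals. No real number
lies in three of them, so their radii $m$ sum to at most $2d^2$. An interval of
radius $m$ contains at most $2m+1\le3m$ of the $b_i$. Hence at most $6d^2$ of
the $b_i$ are crowded. Suppose that $M>7d^2$. Taking every $d$-th of the
remaining points, we obtain $d+1$ points whose ordinates are not crowded and
are at least $d$ apart.

Let $(a,b)$ and $(\tilde a,\tilde b)$ be consecutive among these, with
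$h:=\tilde b-b\ge d$. Then $\tilde a/a\ge e^{6h}$. If $P_j\ne0$, its $m$-th
nearest zero to $b$ is at distance more than $m$ from $b$. Hence $P_j(b)\ne0$
and
$$\left|\frac{P_j(\tilde b)}{P_j(b)}\right|
\le\prod_{m=1}^d\Big(1+\frac hm\Big)\le\frac{(2h)^d}{d!}\le e^{2h}.$$
The same holds with $b$ and $\tilde b$ exchanged.

At each chosen point the $d+1$ terms $P_j(y)x^j$ sum to zero, and they do not
all vanish. So the two terms of largest modulus both have modulus at least
$1/d$ times the maximum. Let their indices be $j<k$ at $(a,b)$, and
$\tilde\jmath<\tilde k$ at $(\tilde a,\tilde b)$. Suppose that
$\tilde\jmath<k$. The ratio $|P_k(y)x^k|/|P_{\tilde\jmath}(y)x^{\tilde\jmath}|$
is at least $1/d$ at the first point and at most $d$ at the second. Yet between
the two it is multiplied by at least $e^{-4h}e^{6h}\ge e^{2d}>d^2$, which is
impossible. Therefore $\tilde k>\tilde\jmath\ge k$. Thus the index
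$k\in\{1,\dots,d\}$ increases strictly along $d+1$ points, a contradiction.
\end{proof}

For rational functions on $H$ there is a stronger bound. It comes from the
axis $x=0$, on an interval of which $T$ acts as a rotation.

\begin{proposition}\label{prop:rational}
If $\alpha\ge3/4$, every rational Lyapunov function $V$ on $H$ has degree
$d\ge1/(150\beta^2)$.
\end{proposition}

\begin{proof}
Keep the lowest powers of $x$ in the numerator and the denominator. This gives
an integer $k$ and a nonzero rational function $f$, of degree at most $d$, with
$x^{-k}V(x,y)\to f(y)$ as $x\downarrow0$. The convergence is locally uniform
for $y$ outside a finite set. Put $g(y):=y+\alpha-\sgn y$. Letting
$x\downarrow0$ in $V(Tz)<V(z)$, we get
\begin{equation}\label{axis}
f(g(y))\le|y|^kf(y)\quad\text{for all but finitely many }y.
\end{equation}
Up to finitely many points, $g$ is a measure-preserving bijection of
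$I:=(\alpha-1,\alpha+1)$. Indeed, it translates $(0,\alpha+1)$ onto
$(\alpha-1,2\alpha)$, and $(\alpha-1,0)$ onto $(2\alpha,\alpha+1)$. Hence a
bounded measurable $\chi$ with $\chi\circ g\le\chi$ a.e.\ on $I$ satisfies
$\chi\circ g=\chi$ a.e.\ on $I$.

If $k=0$, take $\chi=\arctan f$. Then $f(y-\delta)=f(y)$ on an interval, so the
rational function $f$ is constant. Subtract this constant from $V$. The result
is a Lyapunov function of degree at most $d$ for which $k\ge1$. So we may
assume that $k\ne0$.

Now take $\chi=\sgn f$. It follows that, for $\sigma=\pm1$, the set
$I_\sigma:=\{y\in I\colon\sgn f(y)=\sigma\}$ is $g$-invariant up to a null set.
Suppose that it has positive measure. Letting $x\downarrow0$ in~\eqref{idv}
gives
$$(y-\alpha)^2-(g(y)-\alpha)^2\ge\beta^2(|y|-1)>\beta^2\log|y|
\quad\text{a.e.},$$
and hence $\int_{I_\sigma}\log|y|\,dy<0$. On $I_\sigma$,
inequality~\eqref{axis} reads
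$$\sigma\big(\log|f(g(y))|-\log|f(y)|-k\log|y|\big)\le0.$$
Integrating over $I_\sigma$, we find that $\sigma=-\sgn k$. Therefore
$L:=(\sgn k)\log|f|$ satisfies $L(g(y))-L(y)\ge|k|\log|y|$ a.e.\ on $I$. In
particular,
$$L(y-\delta)-L(y)\ge\log(5/4)\quad\text{for a.e. }y\in[5/4,7/4].$$
Let $m:=\lfloor1/(4\delta)\rfloor\ge1/(8\beta^2)$ and $h:=m\delta\le1/4$. Then
$L(y-h)-L(y)\ge m\log(5/4)$ for a.e.\ $y\in[3/2,7/4]$.

For any $\zeta\in\mathbb{C}$, the mean of
$\log\big(1+\frac1{4|y-\zeta|}\big)$ over an interval of length $1/4$ is at
most $2\int_0^{1/2}\log(1+1/u)\,du<2$. So the mean of
$\log|y-h-\zeta|-\log|y-\zeta|$ over $[3/2,7/4]$ lies in $[-2,2]$. As $f$ has
at most $2d$ zeros and poles, we conclude that $m\log(5/4)\le4d$. The stated
bound follows.
\end{proof}

We turn to the upper bounds. The function
$-xe^{-v}=-\beta e^{-\Phi/\beta^2}$ is a Lyapunov function, and the next lemma
says how accurately its exponential must be imitated. Put $N:=9/\beta^2$, and
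note that $v>-1/2$ on $H$.

\begin{lemma}\label{lem:crit}
There is an absolute constant $\kappa\in(0,10^{-4}]$ with the following
property. Given a real function $E$, put $V(z):=-xE(v(z))$, and consider the
condition
\begin{equation}\label{approx}
|e^uE(u)-1|\le\kappa\beta^4u^2.
\end{equation}
\begin{enum}
\item If $z\in H\setminus\{z^*\}$, $v(z)\le N$, and~\eqref{approx} holds at
$u=v(z)$ and at $u=v(Tz)$, then $V(Tz)<V(z)$.
\item Suppose that~\eqref{approx} holds on $[-1/2,N]$, and that on $[N,\infty)$
the function $E$ is strictly decreasing and $e^uE(u)$ is nonincreasing. Then
$V$ is a Lyapunov function on $H$.
\end{enum}
\end{lemma}

\begin{proof}
Write $v=v(z)$, $v'=v(Tz)$ and
$$\Delta:=v-v'-\log\rho=\beta^{-2}\big(\Phi(z)-\Phi(Tz)\big).$$
We have $\beta^2v\le(\rho+1)^2$ by definition, and $v'\le v+1-\rho$
by~\eqref{idv}. Consequently,
\begin{equation}\label{absorb}
v\le N\ \Rightarrow\ v'\le N,\qquad\qquad
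v>N\ \Rightarrow\ \rho>2\text{ and }v'<v-1.
\end{equation}
Where $E$ is positive, put $\psi(u):=\log(e^uE(u))$. If $E(v),E(v')>0$, then
\begin{equation}\label{ratio}
\log\frac{x'E(v')}{xE(v)}=\Delta+\psi(v')-\psi(v).
\end{equation}
For $|u|\le N$ the right side of~\eqref{approx} is at most $81\kappa<1/2$.
Hence~\eqref{approx} implies $E(u)>0$ and $|\psi(u)|\le2\kappa\beta^4u^2$.

\emph{Part (i).} From $v\le N$ we get $x^2+(y-\alpha)^2\le19$, so $\rho\le6$.
Then~\eqref{idPhi} gives $\Delta\ge\rho(s-\alpha)^2+(\rho-1)^2/12$, and hence
$$|\rho-1|+\rho|s-\alpha|\le C\sqrt\Delta.$$
On the other hand,
$$2\beta^2v=\rho^2-1+(y-\alpha)(y-3\alpha),\qquad
y-\alpha=\rho(s-\alpha)+\alpha(\rho-1).$$
Thus $\beta^2|v|\le C\sqrt\Delta$. By~\eqref{step} and~\eqref{idv}, also
$\beta^2|v-v'|\le C\sqrt\Delta$. So $\beta^4(v^2+v'^2)\le C_0\Delta$ for an
absolute constant $C_0$. With $\kappa:=\min\{1/(4C_0),10^{-4}\}$, the right
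side of~\eqref{ratio} is at least $\Delta/2>0$.

\emph{Part (ii).} By~(i) and~\eqref{absorb}, only the case $v>N$ remains. Here
$\rho>2$ and $v'<v$. If $E(v)\le0$, then $E(v')>E(v)\ge\rho E(v)$, which is the
claim. If $E(v)>0$, then $\psi$ is defined on $[-1/2,v]$. It is nonincreasing
on $[N,v]$, and $|\psi|\le162\kappa$ on $[-1/2,N]$. So the right side
of~\eqref{ratio} is at least $1-\log2-324\kappa>0$.
\end{proof}

Let $p_n(h):=\sum_{i=0}^nh^i/i!$. Taylor's formula and the inequality
$|h|^m/m!\le2^{-m}e^{2|h|}$ give, for $n\ge1$ and all real $h$,
\begin{equation}\label{taylor}
|e^{-h}p_n(h)-1|\le e^{|h|}\frac{|h|^{n+1}}{(n+1)!}
\le2^{1-n}e^{3|h|}\min\{1,h^2\}.
\end{equation}
So a polynomial of degree $d$ can follow the exponential, with small relative
error, on an interval of length of order $d$. Our last lemma shows that an
algebraic function can do so on an interval of length of order $d^2$, which is
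as long as Lemma~\ref{lem:curve} permits. We glue local Taylor polynomials into
one equation, using quadratic weights in the manner of Viro's
patchworking~\cite{V84}.

\begin{lemma}\label{lem:exp}
Let $w\ge1$ be an integer and let $0<\eta<1$. There is a continuous
semialgebraic $E\colon[-1/2,w^2]\to(0,\infty)$ such that
$$|e^uE(u)-1|\le\eta u^2\quad\text{for all }u\in[-1/2,w^2].$$
Moreover, some nonzero polynomial $Q(x,y,t)$ of degree at most
$C(w+\log(1/\eta))$ vanishes at $(z,-xE(v(z)))$ for all $z\in H$ with
$v(z)\le w^2$.
\end{lemma}

\begin{proof}
Let $n\ge1$ be the least integer with
$\tau:=(w+1)2^{1-n}e^{5w}\le\eta/(16w^5)$. Then $n\le C(w+\log(1/\eta))$. Put
$\omega_0(u):=1$ and $\omega_j(u):=u^2$ for $j\ge1$, and define the polynomial
$$F(X,u):=\sum_{j=0}^w\omega_j(u)\,e^{-wj^2/2}X^j
\big(X-e^{jw}p_n(u-jw)\big).$$
Fix $u\in[-1/2,w^2]$, and set
$$h_j:=u-jw,\qquad\varepsilon_j:=e^{-h_j}p_n(h_j)-1,\qquad
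\mu_j:=\omega_j(u)e^{-h_j^2/(2w)}.$$
The sum $S:=\sum_j\mu_j$ is at least $e^{-w/2}$. To see this, use the term
$j=0$ if $u\le w$, and the term $j=\lfloor u/w\rfloor$ otherwise.
By~\eqref{taylor} and $3|h|-h^2/(2w)\le9w/2$, we have
$\mu_j|\varepsilon_j|\le2^{1-n}e^{9w/2}u^2$ for every $j$. Hence
$$\theta:=\frac1S\sum_j\mu_j|\varepsilon_j|\le\tau u^2\le\frac1{16w}.$$
Substituting $X=\lambda e^u$ and completing the square, we obtain
$$F(\lambda e^u,u)=Se^{u+u^2/(2w)}f(\lambda),\qquad
f(\lambda):=\frac1S\sum_{j=0}^w\mu_j\lambda^j(\lambda-1-\varepsilon_j).$$
On the interval $|\lambda-1|\le1/(8w)$ we have $7/8\le\lambda^j\le8/7$ for
$0\le j\le w$, and so
$$f'(\lambda)\ge\frac78-\frac87\,w\Big(\frac1{8w}+\theta\Big)>\frac12.$$
Since $|f(1)|\le\theta$, the function $f$ has exactly one zero $\lambda(u)$ in
this interval, and $|\lambda(u)-1|\le2\theta$. By uniqueness, $\lambda(u)$
depends continuously on $u$.

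Put $E(u):=e^{-u}/\lambda(u)$. Then $|e^uE(u)-1|\le3\theta\le\eta u^2$. The
graph of the continuous function $1/E$ lies on the algebraic curve $F=0$, so
$E$ is semialgebraic. Finally, take
$$Q(x,y,t):=t^{w+1}F\big(-x/t,\,v(x,y)\big).$$
This is a polynomial of degree at most $w+1+2(n+2)$, and it vanishes at the
required points. It is nonzero because $Q(x,y,0)=e^{-w^3/2}(-x)^{w+1}v^2$.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Lower bounds.} All the degrees in question are at least $1$. In~(i) we
may therefore assume that $\beta\le10^{-6}r$. Let $Q$ be a polynomial of degree
$d=\adeg V$ as in the definition. The polynomial $Q(\cdot,\cdot,t)$ is nonzero
for all but finitely many $t$, and it vanishes on
$\partial\{V\le t\}\cap\Omega_r$. Proposition~\ref{prop:level} and
Lemma~\ref{lem:curve} give
$$7d^2\ge\frac{R^2}{404\,\delta}\ge\frac{R^2}{404\,\beta^2},\qquad
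R=\frac r{1000}.$$
This is the lower bound in~(i). The one in~(ii) follows by restriction to
$\Omega_1$. The one in~(iii) is Proposition~\ref{prop:rational} when
$\alpha\ge3/4$, and is trivial otherwise.

\emph{Upper bound in (i).} On $\Omega_r$ we have $\beta^2v\le r^2+\beta r$.
Hence $v\le\min\{w^2,N\}$ there, with $w:=\lceil r/\beta\rceil+1$. Take $E$
from Lemma~\ref{lem:exp} with $\eta=\kappa\beta^4$, and apply
Lemma~\ref{lem:crit}(i).

\emph{Upper bound in (ii).} On $[-1/2,N]$, take $E$ from Lemma~\ref{lem:exp}
with $w:=\lceil3/\beta\rceil$ and $\eta=\kappa\beta^4$. For $u\ge N$ put
$E(u):=E(N)(1+N-u)$. By Lemma~\ref{lem:crit}(ii), $V=-xE(v)$ is a continuous
semialgebraic Lyapunov function on $H$. Its graph lies in the zero set of
\begin{equation}\label{globalQ}
Q(x,y,t)\cdot\big(t+xE(N)(1+N-v(x,y))\big),
\end{equation}
which has degree at most $C/\beta$.

\emph{Upper bound in (iii).} Let $n$ be the least odd integer with
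$2^{1-n}e^{3N}\le\kappa\beta^4$, and put $E(u):=p_n(-u)$. Then
$n\le C/\beta^2$, and~\eqref{approx} holds on $[-1/2,N]$ by~\eqref{taylor}.
Since $n$ is odd, for $u>0$ we have
$$E'(u)=-p_{n-1}(-u)\le-e^{-u}<0,\qquad(e^uE(u))'=-e^uu^n/n!<0.$$
By Lemma~\ref{lem:crit}(ii), the polynomial
$$V(x,y)=-x\sum_{i=0}^n\frac1{i!}
\left(\frac{\beta^2-x^2-2(y-\alpha)^2}{2\beta^2}\right)^i$$
is a Lyapunov function on $H$. Its degree is $2n+1$.
\end{proof}

\begin{remark}\label{rem:conv}
Each of the two functions just constructed on $H$ certifies convergence.
By~\eqref{absorb}, every orbit enters $\{v\le N\}$, where $V<0$. Since
$E(u)\le2e^{-u}$ for all $u\ge-1/2$, we have
\begin{equation}\label{compare}
-V\le2\beta e^{-\Phi/\beta^2}\quad\text{on }H.
\end{equation}
So the sublevel sets of $V$ at negative levels are compact, and one concludes
as in Lemma~\ref{lem:id}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:trap}]
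Put $R_0:=r/1000$. As $\adeg K\ge1$, we may assume for the lower bound that
$\beta\le R_0/2000$. Take $z_0\in K$ with $|z_0-z^*|\ge r$, so that
$\Phi(z_0)\ge r^2/2>R_0^2$. Let $n\ge1$ be the first index with
$\Phi(z_n)\le R_0^2$. Then $z_n$ satisfies~\eqref{small} with $R_0$ in place
of~$R$. Since $y_{n-1}\ge0$, we have $s_{n-1}=\sqrt{1-x_n^2}\ge1/2$.
Thus~\eqref{step} and~\eqref{rise} give
$$|\rho_{n-1}-1|\le2R_0,\qquad|x_n-x_{n-1}|\le6R_0^2,\qquad
|y_n-y_{n-1}|\le9R_0^2.$$
By~\eqref{idPhi}, $\Phi(z_n)\ge R_0^2-200R_0^4$. So $R:=\sqrt{\Phi(z_n)}$ lies
in $[R_0/2,R_0]$ and satisfies~\eqref{scale}. Lemma~\ref{lem:turn}, applied to
the orbit of $z_n$, yields a point $\zeta_1\in K\cap G$.

Choose $b\in[\alpha+R/2-\delta,\alpha+R/2]$ that is not an integer multiple of
$\delta$. The orbit of $(0,b)$ descends in steps of $\delta$ to a negative
ordinate, without meeting the origin. Since $T$ is continuous away from the
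origin, the orbit of $\zeta_0:=(\xi_0,b)$ also reaches a negative ordinate when
$\xi_0>0$ is small enough. We may take $\xi_0$ less than the abscissa of
$\zeta_1$. The negative ordinate occurs after time $n_0$, because
$T^j(G)\subset B$ for $j\le n_0$. Hence $T^{n_0}\zeta_0\notin K$. Now
Lemmas~\ref{lem:steep} and~\ref{lem:curve} give
$7(\adeg K)^2\ge R^2/(404\beta^2)$, which proves the lower bound.

For the last claim, let $V$ be the function built for
Theorem~\ref{th:main}(ii). By~\eqref{approx},
$$V(1,\alpha)<t_1:=-\tfrac12\beta e^{-\Phi(1,\alpha)/\beta^2}.$$
Choose $t\in(V(1,\alpha),t_1)$ at which~\eqref{globalQ} is a nonzero polynomial
in $(x,y)$. The set $K:=\{V\le t\}$ is invariant and contains $(1,\alpha)$.
By~\eqref{compare}, on $K$ we have
$$\Phi\le\Phi(1,\alpha)+\beta^2\log4
=\tfrac12\alpha^2+\beta^2\log(4\beta)\le\tfrac12\alpha^2.$$
So $K$ is a compact subset of $\{x>0,\ y>0\}$. Its boundary lies in $\{V=t\}$,
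and therefore $\adeg K\le C/\beta$.
\end{proof}

To finish, we ask which functions are needed to treat all heights by a single
formula. We use the cell decomposition, monotonicity and definable choice
theorems for o-minimal structures~\cite{vdD98}. We also use Miller's
dichotomy~\cite{M94}: an o-minimal expansion of the real field either defines
the exponential, or each of its definable functions $\R\to\R$ is eventually
bounded by a power.

\begin{corollary}\label{cor:exp}
Fix $0<r\le1$ and $0\le\alpha_0<1$. For each $\alpha\in(\alpha_0,1)$ let
$V_\alpha$ be a Lyapunov function on the corresponding set $\Omega_r$. If
$(\alpha,x,y)\mapsto V_\alpha(x,y)$ is definable in an o-minimal expansion of
the real field, then that structure defines $\exp\colon\R\to\R$. In particular,
this function of three variables is neither semialgebraic nor globally
subanalytic.
\end{corollary}

\begin{proof}
The sets $\partial\{V_\alpha\le t\}\cap\Omega_r$ have empty interior, and they
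form a definable family in $(\alpha,t)$. By cell decomposition and monotonicity
with parameters, there is an integer $J$ such that each of them is a union of
at most $J$ pieces, drawn from finitely many definable families. Each piece
either lies on a horizontal line, or is a $C^1$ graph $x=\varphi(y)>0$ over an
open interval, with $\varphi'/\varphi$ monotone.

Let $R:=r/1000$, and let $\delta$ be small. For some $t$,
Proposition~\ref{prop:level} gives $M\ge6J$ points satisfying~\eqref{chain}.
One piece contains $M'\ge M/J\ge6$ of them. Their ordinates are distinct, so
this piece is a graph. Between any two of these ordinates the mean of
$\varphi'/\varphi$ is at least $6/\ell$. By monotonicity,
$\varphi'/\varphi\ge6/\ell$ everywhere between the second ordinate and the
penultimate one. That interval has length at least
$$(M'-3)\ell\ge\frac{M\ell}{2J}\ge\frac R{10J}=:h,$$
which does not depend on $\alpha$. Also $6/\ell=R/(15\delta)\to\infty$ as
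$\alpha\to1$.

So for every $\Lambda>0$ there are a piece $\varphi$ and a number $b$ with
$\varphi'/\varphi\ge\Lambda$ on $[b,b+h]$. This condition is definable, so the
piece and $b$ can be chosen definably in $\Lambda$. Then
$\Lambda\mapsto\varphi(b+h)/\varphi(b)$ is definable and at least
$e^{h\Lambda}$. Miller's dichotomy completes the proof.
\end{proof}

Conversely, $\Phi$ is definable from the exponential, so the corollary cannot
be improved. It also covers functions $V_\alpha$ on $H$ that are only required
to decrease under $T^k$ for a fixed $k$, since $\sum_{j<k}V_\alpha\circ T^j$ is
then a Lyapunov function.

Our bounds concern Lyapunov functions and trapping regions, and they do not
rule out algebraic arguments of other kinds. We have not optimized the
constants, and the lower bounds are informative only for lines close to
tangency.

\end{document}
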